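# Sharp Worst-Case Stability of Interpolation RBF Networks with Diagonally Dominant Widths

Claude

*Autonomous unpublished manuscript*

***Abstract*— The HDH training algorithm gives each Gaussian neuron its own width, chosen so that its values at the other nodes sum to at most a constant $q<1$. This paper determines how much such a network can amplify its data when the $N$ nodes are arbitrary. For fixed $q$ and unrestricted input dimension, the worst Lebesgue constant has the exact order $N/(\ln N)^{\log_2(1/q)}$. This order is reached on strongly clustered nodes in dimension $O(\ln N)$, but not in dimension $o(\ln N)$. In a fixed dimension $n$, a transition occurs when $n$ is of order $\ln(2/q)$. If $n\le \ln(1/q)/220$, the Lebesgue constant is at most 5 for every node set. If $n\ge 3300\ln(40/q)$, it can grow as a power of $N$.**

***Index Terms*— Diagonal dominance, Lebesgue constant, radial basis functions, scattered nodes, stability, width parameters.**

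## I. Introduction

An interpolation network fits its training data exactly, so its quality depends on what it does between the nodes. A basic requirement is that bounded data give a bounded output. The largest ratio of output to data is the Lebesgue constant $\Lambda$, which also measures the sensitivity of the network to errors in the data.

Hoang, Dang, and Huynh [1], [2] train Gaussian radial basis function (RBF) networks in two phases, a method known as the HDH algorithm. Each width is first made nearly as large as possible while the values of that Gaussian at the other nodes sum to less than $q<1$. The weights are then found by simple iteration. For equally spaced nodes, [2] replaces the first phase by a formula for a common width. The width rule guarantees that training converges. We ask whether it also keeps the trained network bounded by its data.

Known bounds for Lebesgue constants of kernel interpolation mainly concern one kernel on quasi-uniform nodes. For kernels of finite smoothness, De Marchi and Schaback [3] proved $\Lambda=O(\sqrt N)$. Uniform bounds hold for certain Sobolev kernels on manifolds [4] and for scaled compactly supported kernels [5]. Work on node-dependent widths has addressed observed accuracy [6] and invertibility [7]. For the HDH rule on arbitrary nodes, the best bound known to us is $\Lambda=O(N)$, which follows from Varah's estimate for diagonally dominant matrices [8].

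We show that the exact worst-case order over all dimensions is

$$\frac{N}{(\ln N)^{\beta}},\qquad \beta=\log_2\frac1q, \tag{1}$$

with constants depending only on $q$. In dimension $n\ge256\ln N$, errors of this order occur on suitable nodes for every nonconstant continuous target. We also show that the least dimension in which $\Lambda$ can be unbounded has order $\ln(2/q)$. The bad node sets exploit points that are near neighbors of many others, an effect known as hubness [9].

Section II fixes the notation and describes how networks can be combined. The four main theorems are proved in Section III. Section IV works out an example, and Section V concludes.

## II. Interpolation RBF Networks and the HDH Widths

### A. Network and Lebesgue Constant

A *configuration* consists of distinct nodes $x^1,\dots,x^N\in R^n$ and widths $\sigma_1,\dots,\sigma_N>0$. As in [2], the network for the data $y^1,\dots,y^N$ is

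$$\varphi(x)=w_0+\sum_{k=1}^N w_k\varphi_k(x),\qquad \varphi_k(x)=e^{-\|x-x^k\|^2/\sigma_k^2}.$$

The norm is Euclidean, $w_0$ is the mean of the data, and the weights satisfy $\varphi(x^i)=y^i$. A common Mahalanobis norm reduces to this case by a linear change of variables. The Lebesgue constant is

$$\Lambda=\sup\{|\varphi(x)|:\ x\in R^n,\ \max_k|y^k|\le1\}.$$

### B. Width Rule

Fix $q\in(0,1)$ and let

$$q_k=\sum_{j\ne k}\varphi_k(x^j). \tag{2}$$

A configuration is *admissible* if all $q_k\le q$, and *calibrated* if all $q_k=q$. With $\lambda=\ln(1/q)$, admissibility implies

$$\|x^j-x^k\|\ge\sigma_k\sqrt\lambda\qquad(j\ne k). \tag{3}$$

The sum (2) increases continuously and strictly with $\sigma_k$, so any set of at least two nodes has unique calibrated widths. Moreover, if such sums converge pointwise to a strictly increasing function of the width that equals $q$ at $\sigma$, then the calibrated widths converge to $\sigma$. We call this *continuity of calibration*.

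The first phase of HDH requires $q_k<q$ at $\sigma_k$ and $q_k>q$ at $\sigma_k/\alpha$, for a given $\alpha<1$. Our upper bounds cover all admissible widths. Our lower bounds use calibrated widths, which meet this requirement after an arbitrarily small reduction.

Let $B_{ik}=\varphi_k(x^i)$ for $i\ne k$, let $B_{kk}=0$, and put $z_k=y^k-w_0$. The interpolation conditions read

$$(I+B)W=Z. \tag{4}$$

The $q_k$ are the *column* sums of $B$. Hence, for an admissible configuration,

$$\|B\|_1\le q,\qquad W=\sum_{m\ge0}(-B)^mZ. \tag{5}$$

The maximum-norm contraction stated in [2] concerns the transposed matrix. The distinction disappears for a common width, but it is essential here.

### C. Combining Configurations

For an admissible configuration $G$, let $s_G$ be the combination of the $\varphi_k$, without bias, that equals 1 at every node. Define its *residual* by

$$r(G)=1-s_G(0).$$

We write $\delta G$ for $G$ with all nodes and widths multiplied by $\delta$.

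*Lemma 1 (nesting):* Let $G_0,\dots,G_L$ be admissible, with no node at the origin. Let $N_i$ be the total number of nodes of $G_{i+1},\dots,G_L$. For a node $k$ of $G_i$, put

$$\bar q_k=q_k+N_i\varphi_k(0),$$

where $q_k$ is computed within $G_i$. As $\delta\to0$, the sums (2) of the union $\bigcup_i\delta^iG_i$ tend to $\bar q_k$, and its residual tends to $\prod_i r(G_i)$. If all $\bar q_k=q$, the residual has the same limit when the union is given its calibrated widths.

*Proof:* An RBF of level $i$ has the value $\varphi_k(0)$ at the origin for every $\delta$. It tends to this value at the nodes of levels greater than $i$, and to 0 at the nodes of levels less than $i$. This gives the limit of (2).

The matrix in (4) tends to a block triangular matrix with invertible diagonal blocks, so the weights converge. In the limit, level $i$ interpolates the constant $R_i$ left over at the origin by the preceding levels. Thus $R_0=1$ and $R_{i+1}=R_i\,r(G_i)$. The last assertion follows from continuity of calibration, applied to the widths divided by $\delta^i$. ■

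*Lemma 2 (two copies):* Let $G$ be calibrated with $N$ nodes. Let $f$ be continuous on an open set $D\subset R^n$, and let $a\ne b$ lie in $D$. There are calibrated configurations with $2N$ nodes in $D$ whose networks, trained on $f$, satisfy

$$f(a)-\varphi(a)\to r(G)\,\frac{f(a)-f(b)}2.$$

In particular, some calibrated configuration with $2N$ nodes has $\Lambda\ge|r(G)|-2$.

*Proof:* Calibrate the nodes $a+\delta x^k$ and $b+\delta x^k$, and let $\delta\to0$. The widths divided by $\delta$ tend to those of $G$, and the two copies decouple. Therefore $w_0\to(f(a)+f(b))/2$ and $\varphi(a)-w_0\to s_G(0)(f(a)-f(b))/2$. For the last assertion, take $|f|\le1$ with $f(a)=1$ and $f(b)=-1$. ■

We also use a standard fact. For $M\ge2$, there are $M$ unit vectors in $R^n$ with

$$\langle u_i,u_j\rangle\le2\sqrt{(\ln M)/n}\qquad(i\ne j). \tag{6}$$

Indeed, choose all coordinates independently and uniformly from $\{\pm n^{-1/2}\}$. By Hoeffding's inequality, each pair violates (6) with probability at most $M^{-2}$.

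## III. Stability of the Trained Network

### A. Upper Bound in All Dimensions

The first estimate does not involve the dimension. Its proof adapts to unequal widths the averaging argument familiar from the Plotkin and Rankin bounds for codes.

*Lemma 3:* For an admissible configuration, a vector $v\ge0$ and any $x\in R^n$,

$$\sum_kv_k\varphi_k(x)\le\sqrt{3\|v\|_1\|v\|_\infty}.$$

*Proof:* Translate so that $x=0$. Put $\theta_k=\sigma_k^{-2}$, $\theta_{jk}=\min(\theta_j,\theta_k)$ and $u_k=v_k\varphi_k(0)$. Then

$$\sum_{j,k}u_ju_k\theta_{jk}\langle x^j,x^k\rangle=\int_0^\infty\Big\|\sum_{k:\,\theta_k>\tau}u_kx^k\Big\|^2d\tau\ge0.$$

Since $e^y\ge1+y$, it follows that

$$\Big(\sum_ku_k\Big)^2\le\sum_{j,k}u_ju_ke^{2\theta_{jk}\langle x^j,x^k\rangle}\le\sum_{j,k}v_jv_ke^{-\theta_{jk}\|x^j-x^k\|^2}.$$

For $j\ne k$, the last exponential is at most $\varphi_j(x^k)+\varphi_k(x^j)$. So the right side is at most $(1+2q)\|v\|_1\|v\|_\infty$. ■

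The dimension enters through the classical covering argument behind Stone's lemma [10] and the Besicovitch maximal inequality [11].

*Lemma 4:* An admissible configuration in $R^n$ satisfies $\|B\|_2\le10^n$. Also, for all $x$ and $\tau>0$,

$$\#\{k:\varphi_k(x)>\tau\}\le2\cdot3^n/\tau. \tag{7}$$

*Proof:* From a finite family of closed balls, repeatedly select a largest ball whose center is not yet covered. The selected balls cover all centers, and the distance between two selected centers exceeds both radii. Seen from a common point of the two balls, these centers form an angle greater than $60^\circ$. By comparison of volumes, at most $3^n$ unit vectors have mutual distances greater than 1. So no point lies in more than $3^n$ selected balls.

For (7), use the balls with center $x^k$ and radius $\|x-x^k\|$, where $\varphi_k(x)>\tau$. Each contains $x$, and each contains at most $(1+q)/\tau$ nodes.

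For $v\ge0$, let $v_k^*$ be the largest average of $v$ over the nodes of a closed ball centered at $x^k$. The selection gives $\#\{k:v_k^*>\tau\}\le3^n\|v\|_1/\tau$. Discarding the entries $v_j\le\tau/2$ lowers each average by at most $\tau/2$, so

$$\#\{k:v_k^*>\tau\}\le\frac{2\cdot3^n}{\tau}\sum_{v_j>\tau/2}v_j.$$

Multiplying by $2\tau$ and integrating gives $\|v^*\|_2^2\le8\cdot3^n\|v\|_2^2$. Since $\varphi_k$ is an integral of indicators of balls centered at $x^k$, we have $(B^Tv)_k\le(1+q)v_k^*$. Hence $\|B\|_2\le2\sqrt{8\cdot3^n}\le10^n$. ■

*Theorem 1:* There are $c,C>0$, depending only on $q$, such that every admissible configuration with $N\ge3$ nodes in $R^n$ satisfies

$$\Lambda\le C\,\frac{N^{1-c/n}}{(\ln N)^\beta}.$$

*Proof:* Let $\mathbf 1$ be the vector of ones and put $\nu_m=\|B^m\mathbf1\|_\infty/(q^mN)$. We have $\|B^m\mathbf1\|_1\le q^mN$ and $\|Z\|_\infty\le2$. Thus (5) and Lemma 3 give

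$$\Lambda\le1+2\sqrt3\,N\sum_{m\ge0}q^m\sqrt{\nu_m},\qquad \nu_{m+1}\le\sqrt{A\nu_m}, \tag{8}$$

where $A=3/q^2$.

Let $J=\lfloor\ln N/(4n\ln(10/q))\rfloor$. For $m\le J$, Lemma 4 gives

$$\nu_m\le(10/q)^{nm}N^{-1/2}\le N^{-1/4}.$$

Induction in (8) then gives $\nu_{J+m}\le AN^{-2^{-m}/4}$ for $m\ge0$. Consequently,

$$\sum_{m\ge0}q^m\sqrt{\nu_m}\le\frac{N^{-1/8}}{1-q}+\sqrt A\,q^J\sum_{m\ge0}q^mN^{-2^{-m}/8}.$$

Split the last sum at $\ell=\lfloor\log_2\ln N\rfloor$. It is at most

$$q^\ell\Big(\frac1{1-q}+\sum_{j\ge1}q^{-j}e^{-2^j/8}\Big)=O\big((\ln N)^{-\beta}\big).$$

Take $c=\min\{1/16,\ \lambda/(4\ln(10/q))\}$. Then $q^J\le q^{-1}N^{-c/n}$ and $N^{-1/8}=O(N^{-c/n}(\ln N)^{-\beta})$. Substitution in (8) completes the proof. ■

### B. Matching Construction

We nest about $\log_2\ln N$ spherical shells. Each has roughly the square of the number of nodes inside it, and it concentrates almost a fraction $q$ of its total weight on those nodes.

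*Theorem 2:* There is $c>0$, depending only on $q$, such that the following holds when $N$ is large enough in terms of $q$ and $n\ge256\ln N$. For every continuous $f$ on an open set $D\subset R^n$ and all $a,b\in D$, some calibrated network with at most $N$ nodes in $D$, trained on $f$, satisfies

$$|f(a)-\varphi(a)|\ge c\,|f(a)-f(b)|\,\frac N{(\ln N)^\beta}.$$

Also, some calibrated configuration with at most $N$ nodes in $R^n$ has $\Lambda\ge cN/(\ln N)^\beta$.

*Proof:* By Lemma 2, it suffices to find a calibrated configuration with at most $N/2$ nodes whose residual has modulus at least a constant multiple of (1).

*1) Sizes:* Let $h_*\ge64$ be a constant depending on $q$, fixed below. Start with $h_0=\ln(N/4)\ge h_*$. While $h_i\ge h_*$, put

$$\varepsilon_i=2\sqrt{h_i/n},\qquad \delta_i=2\varepsilon_i+\frac2{\sqrt{h_i}},\qquad h_{i+1}=\frac{1+\delta_i}2\,h_i,\qquad \eta_i=e^{-\sqrt{h_i}}.$$

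Here $\varepsilon_i\le1/8$ and $\delta_i\le1/2$, so $h_i/2\le h_{i+1}\le3h_i/4$. Let $L$ be the first index with $h_L<h_*$. For $i<L$,

$$\varepsilon_i\le\tfrac18(3/4)^{i/2},\qquad h_i\ge h_*(4/3)^{L-1-i}.$$

Thus $\sum\delta_i$ is bounded by an absolute constant, and we can fix $h_*$ so that $\sum\eta_i\le q/10$. Moreover,

$$2^L=\frac{h_0}{h_L}\prod_{i<L}(1+\delta_i)=O(\ln N). \tag{9}$$

Let $M_i=\lfloor e^{h_i}\rfloor$ for $i<L$ and $M_L=\lceil e^{h_L}\rceil$. Put $N_i=\sum_{j>i}M_j$ for $i\ge-1$. Consecutive $h_i$ differ by at least 16. Hence, for $0\le i<L$,

$$e^{h_{i+1}}\le N_i\le2e^{h_{i+1}},\qquad N_i/M_i\le4e^{-h_i/4}\le\eta_i. \tag{10}$$

In particular, the total number of nodes $N_{-1}$ lies in $[N/4,N/2]$.

*2) Shells:* For $i<L$, let the nodes of $G_i$ be $M_i$ unit vectors with inner products at most $\varepsilon_i$, as provided by (6). Choose each width so that $q_k+N_it_k=q$, where $t_k=\varphi_k(0)$.

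Then $t_k\le e^{-h_{i+1}}$, and the squared distances in $G_i$ are at least $2(1-\varepsilon_i)$. Since $(1-\varepsilon_i)(1+\delta_i)\ge1+h_i^{-1/2}$,

$$q_k\le M_i\,t_k^{2(1-\varepsilon_i)}\le\eta_i,\qquad \frac{q-\eta_i}{N_i}\le t_k\le\frac q{N_i}.$$

By the series in (5), the weights of $s_{G_i}$ satisfy $\|W-\mathbf1\|_1\le2\eta_iM_i$. Therefore $s_{G_i}(0)\ge(q-3\eta_i)M_i/N_i$. Together with (10), this yields

$$|r(G_i)|\ge(q-4\eta_i)\frac{M_i}{N_i}\ge(q-5\eta_i)\frac{N_{i-1}}{N_i}.$$

*3) Nesting:* Let $G_L$ be any calibrated configuration with $M_L$ nodes, placed so far from the origin that $r(G_L)\ge1/2$. All $\bar q_k$ in Lemma 1 equal $q$, and

$$\prod_{i=0}^L|r(G_i)|\ge\frac12\,\frac{N_{-1}}{M_L}\,q^L\prod_{i<L}\Big(1-\frac{5\eta_i}q\Big)\ge\frac{Nq^L}{16(e^{h_*}+1)}.$$

Since $q^L=(2^L)^{-\beta}$, the result follows from (9) and Lemma 1. ■

Theorems 1 and 2 establish the order (1). The factor $N^{-c/n}$ in Theorem 1 shows that this order cannot be reached when $n=o(\ln N)$.

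### C. Uniform Stability in Low Dimension

A bound independent of $N$ cannot come from the absolute values of the terms in (5), even on the line. To see this, fix $0<q'<q$ and nest $N$ single nodes as in Lemma 1. Give the value $\varphi_k(0)=q'/m$ to the node that has $m\ge1$ nodes inside it. The union is eventually admissible. In the limit,

$$\|B\|_\infty=\sum_{m=1}^{N-1}\frac{q'}m,\qquad \Big\|\sum_{j\ge0}B^j\Big\|_\infty=\prod_{m=1}^{N-1}\Big(1+\frac{q'}m\Big).$$

These grow like $\ln N$ and $N^{q'}$, respectively.

The next proof uses cancellation. When the neurons are ordered by decreasing width, each approximately corrects the error left by its predecessors, much as in Platt's resource-allocating network [12].

*Theorem 3:* If $n\le\ln(1/q)/220$, then every admissible configuration in $R^n$ has $\Lambda\le5$.

*Proof:* Put $\eta=17^nq^{1/32}$. The hypothesis gives $q\le\eta\le1/45$.

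*1) Neurons of similar width:* For $y\in R^n$, let $k(y)$ be the index of a nearest node. We claim that, for every $\sigma>0$,

$$\sum_{k\ne k(y),\ \sigma\le\sigma_k\le8\sigma}\varphi_k(y)^{1/8}\le2\eta. \tag{11}$$

By (3), each $k\ne k(y)$ has $\|y-x^k\|\ge\sigma_k\sqrt\lambda/2$. For $m\ge1$, consider the terms with

$$m\sqrt\lambda/2\le\|y-x^k\|/\sigma_k<(m+1)\sqrt\lambda/2.$$

Their nodes lie within $4(m+1)\sigma\sqrt\lambda$ of $y$ and are at least $\sigma\sqrt\lambda$ apart. So there are at most $(8m+9)^n\le17^{nm^2}$ of them. Each term is at most $q^{m^2/32}$. The total is at most $\sum_m\eta^{m^2}\le2\eta$, which proves (11).

*2) A recursion:* By linearity, assume $\|Z\|_\infty\le1$ in (4). Order the nodes so that $\sigma_1\ge\dots\ge\sigma_N$. Put $s_k=\sum_{j\le k}w_j\varphi_j$ and $\mu=\max_{k\ge1}|w_k|$. For $j>k$ we have $\varphi_j(x^k)\le\varphi_k(x^j)$. Hence (4) gives

$$w_k=z_k'-s_{k-1}(x^k),\qquad |z_k'|\le1+q\mu. \tag{12}$$

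Fix $x$ and write $t_k=\varphi_k(x)$. Then

$$s_k(x)=(1-t_k)s_{k-1}(x)+t_k\big[z_k'+s_{k-1}(x)-s_{k-1}(x^k)\big].$$

Iterating up to any index $m$, we obtain

$$|s_m(x)|\le1+q\mu+\mu E,\qquad E=\sum_{j<k\le m}p_k|\varphi_j(x)-\varphi_j(x^k)|, \tag{13}$$

where $p_k=t_k\prod_{k<l\le m}(1-t_l)$. Note that $p_k\le t_k$ and $\sum_kp_k\le1$. We show that $E\le13\eta$.

*3) Pairs with $\sigma_j\le8\sigma_k$:* Bound the difference in (13) by $\varphi_j(x^k)+t_j$. The terms $p_k\varphi_j(x^k)$ total at most $2\eta$, by (11) at $y=x^k$. The terms $p_kt_j$ with $j\ne k(x)$ total at most $2\eta$, by (11) at $y=x$. For $j=k(x)$, use $p_kt_j\le t_k$ and apply (11) to the sum over $k$. These pairs therefore contribute at most $6\eta$.

*4) Pairs with $\sigma_j>8\sigma_k$:* Let $\rho_k=\|x-x^k\|/\sigma_k$. For $y$ on the segment from $x$ to $x^k$, let $\rho=\|y-x^j\|/\sigma_j$. Then $\rho_j\le\rho+\rho_k/8$, which implies

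$$\tfrac34\rho_j^2\le\tfrac78\rho^2+\tfrac18\rho_k^2.$$

Also $\|\nabla\varphi_j(y)\|=2\rho e^{-\rho^2}/\sigma_j$. The mean value theorem gives

$$t_k|\varphi_j(x)-\varphi_j(x^k)|\le2\Big(\max_{u\ge0}ue^{-u^2/8}\Big)^2\frac{\sigma_k}{\sigma_j}(t_jt_k)^{3/4}\le3\,\frac{\sigma_k}{\sigma_j}(t_jt_k)^{3/4}. \tag{14}$$

For $k\ne k(x)$ we have $t_k\le q^{1/4}$. So (7) gives

$$\sum_{k\ne k(x)}t_k^{5/4}\le\int_0^{q^{1/4}}\frac54\tau^{1/4}\,\frac{2\cdot3^n}\tau\,d\tau\le10\eta^2.$$

Group the indices into classes $2^l\le\sigma_k<2^{l+1}$. Let $T_l$ be the sum of $t_k^{3/4}$ over class $l$, omitting $k(x)$. By (11), $T_l\le2\eta\max t_k^{5/8}$, with the maximum over the same indices. Thus $T_l\le2\eta$ and $\sum_lT_l^2\le40\eta^4$.

The two indices in (14) lie in classes at some distance $d\ge3$, and then $\sigma_k/\sigma_j\le2^{1-d}$. Use the Cauchy–Schwarz inequality, and $t_{k(x)}\le1$ for the omitted index. The sum of (14) is at most

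$$3\sum_{d\ge3}2^{1-d}\Big(\sum_lT_l^2+2\max_lT_l\Big)\le60\eta^4+6\eta\le7\eta.$$

*5) Conclusion:* By (13), $|s_m(x)|\le1+14\eta\mu$ for all $m$ and $x$. Then (12) gives $\mu\le2+15\eta\mu$. Hence $\mu\le3$ and $|s_N|\le2$. Data bounded by 1 have $|w_0|\le1$ and $\|Z\|_\infty\le2$, so $\Lambda\le5$. ■

### D. Instability in a Fixed Dimension

Far from a configuration, its widest neuron dominates. If that neuron has a negative weight in $s_G$, the configuration increases the residual at distant points. Such configurations exist in dimension $O(\ln(2/q))$.

*Lemma 5:* In some dimension at most $3200\ln(40/q)+20$, there is a configuration $\Gamma$ with all $q_k\le q/10$ whose widest neuron is unique and has a negative weight in $s_\Gamma$.

*Proof:* Let $1/\varepsilon=\lceil(40/q)^{4/3}\rceil\ge137$ and $d=\lceil2400\ln(1/\varepsilon)\rceil$. Then $d+1\le3200\ln(40/q)+20$. By (6), there are $\varepsilon^{-24}$ unit vectors $u_i\in R^d$ with inner products at most $1/5$.

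In $R^d\times R$, take the nodes $(4u_i,0)$, which we call leaves, and the nodes $A_j=(0,j)$ for $j=1,2,3$. Squared distances between leaves are at least 25. Those from a leaf to $A_1,A_2,A_3$ are 17, 20 and 25.

Choose $\varphi_k(x)=\varepsilon^{\theta\|x-x^k\|^2}$, with $\theta=1$ for the leaves, $\theta=2$ for $A_1$ and $A_2$, and $\theta=0.99$ for $A_3$. Then $A_3$ is strictly widest. The sums (2) for a leaf and for $A_1,A_2,A_3$ are at most

$$\varepsilon+3\varepsilon^{17},\qquad \varepsilon^{10}+\varepsilon^2+\varepsilon^8,\qquad \varepsilon^{16}+2\varepsilon^2,\qquad \varepsilon^{0.75}+\varepsilon^{0.99}+\varepsilon^{3.96}.$$

Each is at most $4\varepsilon^{3/4}\le q/10$.

Let $w_i$ be the leaf weights in $s_\Gamma$, and let $\bar w$ be their mean. Write the weights of $A_1,A_2,A_3$ as $\varepsilon^{-7}H_1$, $\varepsilon^{-5}H_2$ and $\varepsilon^{-3}H_3$. After scaling, the interpolation conditions become

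$$\begin{aligned}
w_i+\sum_{j\ne i}\varepsilon^{16\|u_i-u_j\|^2}w_j+\varepsilon^{27}H_1+\varepsilon^{35}H_2+\varepsilon^{21.75}H_3&=1,\\
H_1+\bar w+\varepsilon^4H_2+\varepsilon^{7.96}H_3&=\varepsilon^7,\\
H_2+H_1+\varepsilon\bar w+\varepsilon^{2.99}H_3&=\varepsilon^5,\\
H_3+H_2+\varepsilon^4H_1+\varepsilon^4\bar w&=\varepsilon^3.
\end{aligned}$$

Let $\mu$ be the maximum of 1 and all $|w_i|$ and $|H_j|$. Each of $w_i-1$, $H_1+\bar w$, $H_2+H_1$ and $H_3+H_2$ has modulus at most $2\varepsilon\mu$. So $w_i,H_1,H_2,H_3$ lie within $8\varepsilon\mu$ of $1,-1,1,-1$, respectively. It follows that $\mu\le2$ and $H_3\le-1+16\varepsilon<0$. ■

One extra dimension suffices to calibrate such an example.

*Lemma 6:* Let $G$ have $N$ nodes in $R^n$, with all $q_k\le q/4$. There are calibrated configurations with $3N$ nodes in $R^{n+1}$ whose residuals tend to $r(G)$.

*Proof:* For $\tau\in[q/4,q]^N$, define $\zeta_k>0$ by $2e^{-\zeta_k^2/\sigma_k^2}=\tau_k$. The continuous map

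$$F_k(\tau)=q-\sum_{j\ne k}\varphi_k(x^j)\big(1+2e^{-\zeta_j^2/\sigma_k^2}\big)$$

sends this cube into itself. Take a fixed point, which exists by Brouwer's theorem.

Calibrate the old nodes $(x^k,0)$ together with the new nodes $(x^k,\zeta_k\pm\delta)$, and let $\delta\to0$. By the fixed-point equation and continuity of calibration, the widths at the old nodes tend to $\sigma_k$. By (3), the new widths tend to 0. So the new RBFs tend to 0 on $R^n\times\{0\}$.

All weights stay bounded, by (5). Hence the weights at the old nodes tend to those of $s_G$, and the residual tends to $r(G)$. ■

*Theorem 4:* There are $c,\gamma>0$, depending only on $q$, such that the following holds. If $n\ge3300\ln(40/q)$, then for all large $N$ some calibrated configuration with at most $N$ nodes in $R^n$ has $\Lambda\ge cN^\gamma$.

*Proof:* Let $K$ be the number of nodes of $\Gamma$. For $m\ge1$, translate $\Gamma$ so that the origin lies on its axis beyond $A_3$, at the point where the widest RBF equals $q/(10Km)$. Call this translate $\Gamma_m$.

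The other neurons are narrower and farther from the origin. Their values there are at most $(q/(10Km))^{1/0.99}=o(1/m)$. The weights do not depend on $m$, and the widest neuron has a negative weight. So there are $\gamma>0$ and $m_0$ with

$$r(\Gamma_m)\ge1+\gamma/m\qquad(m\ge m_0).$$

Apply Lemma 1 to $\Gamma_L,\Gamma_{L-1},\dots,\Gamma_{m_0}$, in this order. Fewer than $Km$ nodes lie inside $\Gamma_m$, so all $\bar q_k\le q/5$. For small $\delta$, the union has all $q_k\le q/4$, and its residual is at least

$$\frac12\prod_{m=m_0}^L\Big(1+\frac\gamma m\Big)\ge c'L^\gamma$$

with $c'>0$ depending only on $q$.

Lemmas 6 and 2 now give a calibrated configuration with at most $6KL$ nodes and $\Lambda\ge c'L^\gamma-3$. Its dimension is at most $3200\ln(40/q)+21\le n$, so it embeds in $R^n$. Take $L=\lfloor N/(6K)\rfloor$. ■

### E. Discussion

Let $n_*(q)$ be the least dimension in which the Lebesgue constants of calibrated networks are unbounded. Theorems 3 and 4 give

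$$\frac{\ln(1/q)}{220}<n_*(q)\le\lceil3300\ln(40/q)\rceil.$$

Since $n_*(q)\ge1$, it has order $\ln(2/q)$ uniformly in $q\in(0,1)$. The same holds for admissible networks. The constants have not been optimized.

Both lower bounds require unequal widths. For a common admissible width, $B$ is symmetric, so $\|W\|_\infty\le\|Z\|_\infty/(1-q)$. Lemma 3 then gives $\Lambda\le1+2\sqrt{3N}/(1-q)$ in every dimension. In a fixed dimension, the separation (3) bounds $\sum_k\varphi_k$, so $\Lambda$ is bounded for every $q<1$. The common width adopted for convenience in [2] therefore also gives a stability guarantee that the general HDH rule lacks.

## IV. Numerical Example

The mechanism of Theorem 2 can be evaluated in closed form when each shell consists of $M$ orthonormal vectors, which requires $n\ge M$. Suppose $N'$ nodes lie inside the shell. The common value $t=\varphi_k(0)$ and the residual of the shell satisfy

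$$N't+(M-1)t^2=q,\qquad r=1-\frac{Mt}{1+(M-1)t^2}.$$

Table I uses $q=0.9$, the value in the experiments of [2], for which $\beta\approx0.152$. The core is a pair of nodes with residual arbitrarily close to 1, and shells are added from the inside outward. The last column is the limit given by Lemma 1.

TABLE I

RESIDUALS OF NESTED CALIBRATED SHELLS FOR $q=0.9$

| $N'$ | $M$ | $t$ | Shell residual | Total nodes | Total residual |
|---|---|---|---|---|---|
| 2 | 71 | 0.1 | −3.18 | 73 | −3.18 |
| 73 | 1701 | 0.01 | −13.54 | 1774 | 43.0 |
| 1774 | 1 190 001 | 0.0004 | −398.9 | 1 191 775 | $-1.7\times10^4$ |

By Lemma 2, the second row gives a network with 3548 nodes that interpolates data in $[-1,1]$ and takes a value near $-42$.

## V. Conclusion

The HDH width rule makes training converge, but it does not by itself keep the trained network bounded. Over arbitrary nodes and dimensions, the worst amplification of the data has the exact order $N/(\ln N)^{\log_2(1/q)}$. In a fixed dimension, a bound independent of the number and position of the nodes holds exactly below a critical dimension of order $\ln(2/q)$.

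The lower bounds use nodes clustered at many scales and make no claim about typical data. The critical dimension is determined only up to constant factors. In particular, for $q=0.9$ and $n\le3$, Theorem 1 bounds $\Lambda$ by a power of $N$ less than one, but we have not decided whether $\Lambda$ is uniformly bounded.
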